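\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\bA}{{\bf A}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large \bf Why a Hebbian/Anti-Hebbian Network Selects the Principal Subspace:
A Short Proof from the Feedforward Learning Rule}

\medskip
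Claude. Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}

A single layer of neurons with Hebbian feedforward and anti-Hebbian lateral
synapses can learn to compress a stream of inputs. For the network they derived
from multidimensional scaling, Pehlevan, Hu and Chklovskii (2015) proved that a
stationary state is stable only if the neural filters span the principal
subspace. Existing proofs linearize both learning rules, combine them into an
evolution equation for the filters, and then decompose that equation. Here, we
give a proof without these steps. We apply the feedforward rule to one
eigenvector of the input covariance to which the network does not respond. All
other perturbations drop out, and the growth rate can be read off. A second short
calculation gives the converse, with all the rates found in the original
analysis. The lateral rule enters the main argument only by keeping the filters
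linearly independent, so the argument also covers other lateral rules.

\section{Introduction}

Sensory circuits often represent many input channels by a few output channels. A
classical model of such compression is the neuron of \citet{oja1982}, which
learns the top eigenvector of its input covariance by a local Hebbian rule. The
reason why other eigenvectors are rejected takes a few lines: if the weights sit
at one eigenvector, a small component along an eigenvector of larger variance
grows \citep{oja1982,hertz1991}.

To extract several components with local rules, one can couple neurons through
anti-Hebbian lateral synapses \citep{foldiak1989,kung1990,leen1991}.
\citet{phc2015} derived a network of this kind from the cost function of
classical multidimensional scaling. They showed that its stationary neural
filters are orthonormal and span the same space as some set of covariance
eigenvectors. Their main result, Theorem 3 of that paper, says that linear
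stability forces these to be the top eigenvectors.

However, the proof is much longer than that for one neuron. It rests on four
lemmas and occupies three appendices. Both learning rules are expanded around the
stationary state, the expansions are merged into an equation for a general
perturbation of the filters, and the perturbation is split into three parts. The
spectrum governing one of the parts is then found from a commutation relation.
\citet[Appendix C]{psc2018} follow the same route for a continuous-time version
of the network. We know of no shorter proof than these two. Later work addresses
global convergence: \citet{centorrino2025} treat separated time scales subject to
two conjectures, and \citet{lipshutz2026} treat equal time scales, taking the
instability of non-principal states from \citet{psc2018}.

In this paper, we show that the one-neuron argument can be carried out directly
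in the recurrent network. The idea is that lateral synapses act on outputs. If an
input direction evokes no output, then changing the lateral weights cannot make
it evoke one. To first order, the response to such a direction is therefore
controlled by the feedforward rule alone.

Section \ref{secNet} recalls the network. Section \ref{secMain} proves the three
theorems of \citet{phc2015}, under the same hypotheses and with the same
numbering, followed by the converse of the third. The only outside result it uses
is the spectral theorem for symmetric matrices. Section \ref{secOther} applies
the argument to other lateral rules.

\section{A network with Hebbian and anti-Hebbian synapses}\label{secNet}

The network has $n$ inputs and $m\le n$ neurons. Its feedforward weights form an
$m\times n$ matrix $\bW$, and its lateral weights form an $m\times m$ matrix
$\bM$ with zero diagonal. Given an input $\bx$, neural activity settles at the
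solution of $\by=\bW\bx-\bM\by$:
\begin{align}\label{filter}
\by=\bF\bx,\qquad \bF:=\bN^{-1}\bW,\qquad \bN:=\bI_m+\bM.
\end{align}
The rows of $\bF$ are called neural filters, and their span is called the filter
space. After the input at time $T$, neuron $i$ adds $y_i^2$ to its cumulative
activity $D_i$, and its synapses change by
\begin{align}\label{rules}
\Delta W_{ij}=\frac{y_i\,(x_j-W_{ij}\,y_i)}{D_i},\qquad
\Delta N_{ij}=\frac{y_i\,(y_j-N_{ij}\,y_i)}{D_i}.
\end{align}
For $j\ne i$ the second formula is the anti-Hebbian rule for $M_{ij}$. It also
holds for $j=i$, where both sides vanish because $N_{ii}=1$.

\section{Stable stationary states select a principal subspace}\label{secMain}

We begin by averaging the learning rules. Setting the averages to zero shows that
the filters are orthonormal (Theorem \ref{Th1}) and that the filter space has a
basis of covariance eigenvectors (Theorem \ref{Th2}). Applying the averaged
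feedforward rule to one of the other eigenvectors gives the main result (Theorem
\ref{Th3}). The last subsection, on which the main result does not depend, treats
the remaining perturbations (Theorem \ref{Th4}).

\subsection{Preliminaries}

Inputs are i.i.d.\ with mean zero and covariance $\bC=\av{\bx\bx^\top}$, where
$\av{\cdot}$ is the expectation over the input. We allow $\bC$ to be singular and
to have repeated eigenvalues. A principal subspace is the span of $m$ orthonormal
eigenvectors belonging to the $m$ largest eigenvalues, counted with multiplicity.

The following definition is that of \citet{phc2015}, with the conditions under
which $\bF$ and the learning rates exist made explicit.

\begin{defn}[Stationary State]\label{def1}
Let $\bN$ be invertible and let every $\av{y_i^2}$ be positive. The weights form
a stationary state if the updates \eqref{rules} have mean zero when the learning
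rates are given their large-$T$ values, $1/D_i=1/(T\av{y_i^2})$.
\end{defn}

We will use two matrices, both invertible in a stationary state:
\begin{align*}
\bE:={\rm diag}\big(\av{y_1^2},\ldots,\av{y_m^2}\big),\qquad \bK:=\bE\bN.
\end{align*}
A tilde marks a quantity evaluated at perturbed weights,
$\tilde\bW=\bW+\delta\bW$ and $\tilde\bN=\bN+\delta\bM$. As in the original
analysis, the learning rates keep their stationary values. Since
$\tilde\by=\tilde\bF\bx$ and $\tilde\bE\tilde\bW=\tilde\bK\tilde\bF$, the
averages of \eqref{rules} are
\begin{align}
T\bE\,\av{\Delta\tilde\bW}&=\tilde\bF\bC-\tilde\bK\tilde\bF,\label{avW}\\
T\bE\,\av{\Delta\tilde\bN}&=\tilde\bF\bC\tilde\bF^\top-\tilde\bK.\label{avN}
\end{align}
In particular, stationarity means that
\begin{align}\label{stat}
\bF\bC=\bK\bF\qquad\text{and}\qquad \bF\bC\bF^\top=\bK.
\end{align}
From $\tilde\bN\tilde\bF=\tilde\bW$, the first-order change of the filters,
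$\delta\bF$, is given by
\begin{align}\label{dF}
\bN\,\delta\bF=\delta\bW-\delta\bM\,\bF.
\end{align}

\begin{defn}[Linear Stability]\label{def2}
The first-order parts of \eqref{avW} and \eqref{avN} define a linear recursion
which advances $(\delta\bW,\delta\bM)$, and hence $\delta\bF$, from time $T$ to
time $T+1$. We write $\av{\Delta\,\cdot\,}$ for its increments and start it at
any time $T_0>2$. The stationary state is stable if $\delta\bF$ stays bounded as
$T\to\infty$ for every initial perturbation.
\end{defn}

\begin{rmk}
By \eqref{dF},
$\av{\Delta\delta\bF}=\bN^{-1}(\av{\Delta\delta\bW}-\av{\Delta\delta\bM}\bF)$.
This is the evolution studied by \citet{phc2015}, who work to first order in the
perturbation and in $1/T$. They ask that perturbations leaving the filter space
decay. Asking only for boundedness weakens the hypothesis of Theorem \ref{Th3};
decay is characterized in Theorem \ref{Th4}.
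\end{rmk}

Every mode we meet obeys a scalar recursion $s_{T+1}=(1+c/T)\,s_T$ with
$c\ge-2$. Taking logarithms shows that $s_T$ is asymptotic to a nonzero multiple
of $T^c$ whenever $s_{T_0}\ne0$.

\subsection{Stationary filters are orthonormal}

\begin{Th}\label{Th1}
Every stationary state satisfies $\bF\bF^\top=\bI_m$. In particular, $\bF$ has
rank $m$.
\end{Th}
\begin{proof}
By \eqref{stat}, $\bK\bF\bF^\top=\bF\bC\bF^\top=\bK$, and $\bK$ is invertible.
\end{proof}

\subsection{The filter space has a basis of covariance eigenvectors}

\begin{Th}\label{Th2}
For every stationary state, $\mathbb{R}^n$ has an orthonormal basis
$\bv_1,\ldots,\bv_n$ of eigenvectors of $\bC$ whose first $m$ members span the
filter space.
\end{Th}
\begin{proof}
The transpose of $\bF\bC=\bK\bF$ is $\bC\bF^\top=\bF^\top\bK^\top$, so $\bC$ maps
the $m$-dimensional filter space into itself. Being symmetric, $\bC$ also
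preserves the orthogonal complement. Apply the spectral theorem to each of the
two subspaces.
\end{proof}

Fix such a basis and let $\lambda_1,\ldots,\lambda_n\ge0$ be the eigenvalues, not
necessarily in decreasing order. For $j>m$ the network does not respond to
$\bv_j$, that is, $\bF\bv_j=0$. Since $\bF$ has rank $m$, the responses
$\bF\bv_1,\ldots,\bF\bv_m$ form a basis of $\mathbb{R}^m$. This basis
diagonalizes $\bK$:
\begin{align}\label{eig}
\bK\,\bF\bv_i=\bF\bC\bv_i=\lambda_i\,\bF\bv_i,\qquad i\le m.
\end{align}
As $\bK$ is invertible, $\lambda_1,\ldots,\lambda_m$ are positive.

\subsection{The feedforward rule destabilizes non-principal subspaces}

For $j>m$, consider the first-order response of the perturbed network to $\bv_j$,
expanded in the basis just found:
\begin{align*}
\bz_j:=\delta\bF\,\bv_j=\sum_{i\le m}b_{ij}\,\bF\bv_i.
\end{align*}

\begin{lem}\label{lem1}
For all $i\le m<j$,
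\begin{align}\label{rate}
\av{\Delta b_{ij}}=\frac1T\left(\frac{\lambda_j}{\lambda_i}-1\right)b_{ij}.
\end{align}
\end{lem}
\begin{proof}
Apply \eqref{dF} and \eqref{avW} to $\bv_j$. Because $\bF\bv_j=0$ and
$\bC\bv_j=\lambda_j\bv_j$,
\begin{align*}
\delta\bW\,\bv_j=\bN\bz_j,\qquad
T\bE\,\av{\Delta\tilde\bW}\,\bv_j=(\lambda_j\bI_m-\tilde\bK)\,\tilde\bF\bv_j.
\end{align*}
The factor $\tilde\bF\bv_j$ vanishes in the stationary state and equals $\bz_j$
to first order, so to this order $\tilde\bK$ may be replaced by $\bK$.
Substituting the first equation into the second, and using $\bE\bN=\bK$, we get
\begin{align}\label{z}
T\bK\,\av{\Delta\bz_j}=(\lambda_j\bI_m-\bK)\,\bz_j.
\end{align}
By \eqref{eig}, the coefficients of $\bF\bv_i$ on the two sides are
$T\lambda_i\av{\Delta b_{ij}}$ and $(\lambda_j-\lambda_i)\,b_{ij}$.
\end{proof}

The main result follows at once.

\begin{Th}\label{Th3}
If a stationary state is stable, then its filter space is a principal subspace.
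\end{Th}
\begin{proof}
Otherwise, $\lambda_j>\lambda_i$ for some $i\le m<j$. Start from
$\delta\bW=\bW\bv_i\bv_j^\top$ and $\delta\bM=0$. Then $\bz_j=\bF\bv_i$, so
$b_{ij}=1$ initially. By Lemma \ref{lem1}, $b_{ij}$ grows like
$T^{\lambda_j/\lambda_i-1}$, and $\delta\bF$ is unbounded.
\end{proof}

\subsection{Principal subspaces are stable}

The original proof also describes perturbations within the filter space, and we
now recover that description. Write $\delta\bF\,\bF^\top=\delta\bA+\delta\bS$,
with $\delta\bA$ skew-symmetric and $\delta\bS$ symmetric. The first part rotates
the filters. The second measures their loss of orthonormality, since
$\tilde\bF\tilde\bF^\top=\bI_m+2\,\delta\bS$ to first order.

\begin{lem}\label{lem2}
Around every stationary state, $\av{\Delta\delta\bA}=0$ and
$\av{\Delta\delta\bS}=-\frac2T\,\delta\bS$.
\end{lem}
\begin{proof}
Multiply \eqref{avW} on the right by $\tilde\bF^\top$ and subtract \eqref{avN}:
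\begin{align*}
T\bE\left(\av{\Delta\tilde\bW}\,\tilde\bF^\top-\av{\Delta\tilde\bN}\right)
=\tilde\bK\left(\bI_m-\tilde\bF\tilde\bF^\top\right).
\end{align*}
The averaged updates and the bracket on the right vanish in the stationary state,
so the first-order part of this identity is
\begin{align*}
T\bE\left(\av{\Delta\delta\bW}\,\bF^\top-\av{\Delta\delta\bM}\right)
=-2\,\bK\,\delta\bS.
\end{align*}
By \eqref{dF} and Theorem \ref{Th1},
$\delta\bW\,\bF^\top-\delta\bM=\bN(\delta\bA+\delta\bS)$. The left side therefore
equals $T\bK\,\av{\Delta(\delta\bA+\delta\bS)}$. Cancel $\bK$ and separate the
skew-symmetric and symmetric parts.
\end{proof}

\begin{Th}\label{Th4}
A stationary state whose filter space is a principal subspace is stable.
Moreover, every perturbation $\delta\bF$ of a stationary state tends to a
rotation $\delta\bA\,\bF$ if and only if $\lambda_i>\lambda_j$ for all
$i\le m<j$.
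\end{Th}
\begin{proof}
Since $\bF^\top\bF+\sum_{j>m}\bv_j\bv_j^\top=\bI_n$, we have
\begin{align*}
\delta\bF=\delta\bA\,\bF+\delta\bS\,\bF+\sum_{i\le m<j}b_{ij}\,\bF\bv_i\bv_j^\top.
\end{align*}
By the two lemmas, $\delta\bA$ is constant, $\delta\bS$ decays like $T^{-2}$, and
a nonzero $b_{ij}$ behaves like $T^{\lambda_j/\lambda_i-1}$. Such a $b_{ij}$ is
bounded exactly when $\lambda_i\ge\lambda_j$, and tends to zero exactly when
$\lambda_i>\lambda_j$. Each $b_{ij}$ can be made nonzero by the perturbation used
for Theorem \ref{Th3}.
\end{proof}

\section{Subspace selection with other lateral learning rules}\label{secOther}

The proof of the main result never linearized the lateral rule, which can
therefore be changed.

\begin{cor}
Replace the lateral rule in \eqref{rules} by any rule whose averaged update is a
differentiable function of the weights. Theorems \ref{Th2} and \ref{Th3} remain
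true for every stationary state in which $\bF$ has rank $m$.
\end{cor}
\begin{proof}
Apart from the rank of $\bF$, their proofs and that of Lemma \ref{lem1} use only
the invertibility of $\bK$, equations \eqref{avW} and \eqref{dF}, and the
identity $\bF\bC=\bK\bF$, which comes from \eqref{avW}.
\end{proof}

Examples are the networks of \citet{foldiak1989} and \citet{kung1990}, run with
the learning rates of Definition \ref{def1}.

The argument also applies to the continuous-time network of \citet{psc2018}.
There $\bN$ is positive definite with a plastic diagonal, $\bF=\bN^{-1}\bW$, and
\begin{align*}
\frac12\frac{d\bW}{dt}=\bF\bC-\bN\bF,\qquad
\tau\frac{d\bN}{dt}=\bF\bC\bF^\top-\bN,\qquad \tau>0.
\end{align*}
The right sides are those of \eqref{avW} and \eqref{avN} with $\bN$ in place of
$\bK$, so the proofs of Theorems \ref{Th1} and \ref{Th2} are unchanged. Equation
\eqref{z} becomes $\frac12\bN\,d\bz_j/dt=(\lambda_j\bI_m-\bN)\bz_j$, and hence
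\begin{align*}
\frac{db_{ij}}{dt}=2\left(\frac{\lambda_j}{\lambda_i}-1\right)b_{ij}.
\end{align*}
Thus the linear functional $b_{ij}$ is a left eigenvector of the Jacobian. For
every $\tau$, the Jacobian at a non-principal fixed point has a positive
eigenvalue. This proves items 1--3 of Theorem 1 of \citet{psc2018}, and supplies
the instability used in the global convergence proof of
\citet[Section 5.3]{lipshutz2026}.

\section{Discussion}

We obtained the principal subspace theorem by following the response of the
network to a single eigenvector. The results of Section \ref{secMain}, including
the rates, are due to \citet{phc2015}. Our proof of Theorem \ref{Th1} is
essentially theirs in matrix form, and \eqref{z} is equivalent to the equation
they reach for perturbations that leave the filter space. What we contribute is a
direct way to that equation and its spectrum.

Compared with the proofs of \citet{phc2015} and \citet{psc2018}, three steps have
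been removed from the proof of Theorem \ref{Th3}. 1) The evolution equation for a
general $\delta\bF$, the longest calculation in the original, is never derived.
Because $\bF\bv_j=0$, neither the variation of the lateral update nor that of the
output variances has to be computed. 2) No decomposition of a general
perturbation is needed, since one explicit rank-one perturbation of $\bW$
exhibits the instability. 3) The commutation of $\bF^\top\bF$ with $\bC$, and the
eigenvalue calculation built on it, are not used. The stationarity condition
$\bF\bC=\bK\bF$ already displays both the invariant subspace and the eigenvectors
of $\bK$.

Our ingredients have precedents. Perturbing along a discarded eigenvector is the
textbook treatment of Oja's neuron \citep{oja1982,hertz1991}, and
\citet{leen1991} and \citet{hornik1992} carried out local stability analyses of
earlier networks with lateral connections. That a whole class of Hebbian
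algorithms selects the same subspace is a theme of \citet{plumbley1995}. The
cancellation behind Lemma \ref{lem2} appears for stationary weights in the last
appendix of \citet{phc2015}, and for the continuous-time network in the proof of
Lemma 2 of \citet{lipshutz2026}.

Like the theorem it proves, our argument is local and concerns averaged updates.
It identifies the stationary states that are stable, and does not show that the
stochastic algorithm reaches one of them.

\end{document}
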